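\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{SLem}{Lemma}
\renewcommand{\theSLem}{S\arabic{SLem}}
\newtheorem{Assmp}{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{An elementary proof of posterior contraction for soft-thresholded\\ scalar on vector-valued image regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Roy and Lan introduced a prior for scalar on vector-valued image regression that soft-thresholds the norm of a rescaled Gaussian process. Their main theorem states that, for an $\alpha$-H\"older coefficient function on $[0,1]^d$, the posterior contracts at the rate $n^{-\alpha/(2\alpha+d)}(\log n)^{(4\alpha+d)/(4\alpha+2d)}$. We give a short, self-contained proof that uses no tests, no metric entropy and no Gaussian isoperimetry. H\"older's inequality bounds the expected posterior mass of a set by an integral against the prior, and that integral reduces to a Gaussian determinant. Under a uniform prior on the threshold, the argument improves the stated rate by a factor $\sqrt{\log n}$. It also applies to random predictors with more voxels than subjects.

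\medskip
\noindent{\bf Keywords:} Gaussian process, H\"older's inequality, Image regression, Posterior contraction, Soft-thresholding.

\section{Introduction}

In diffusion tensor imaging and in multimodal imaging, each voxel carries a vector of measurements. Regressing a scalar outcome on such an image calls for a coefficient function that is continuous in space and vanishes on the irrelevant regions. For scalar images, \citet{kang} obtained such functions by soft-thresholding a Gaussian process, and proved posterior consistency. \citet{roy} treated vector-valued images by thresholding the Euclidean norm. Their main theoretical result, Theorem~2, states that the posterior contracts at an $\alpha$-H\"older truth $\beta_0$, in the distance $\int|\beta-\beta_0|$, at the rate
\begin{equation}\label{eq:RL}
n^{-\alpha/(2\alpha+d)}(\log n)^{\nu'},\qquad \nu'=\frac{4\alpha+d}{4\alpha+2d}.
\end{equation}

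Their proof, the only one we know, verifies the testing, prior mass and entropy conditions of \citet{gvdv}. The sieve comes from \citet{vdvvz}, with a derivative constraint from \citet{gr}. The argument therefore rests on Borell's inequality, on entropy bounds for reproducing kernel Hilbert spaces of analytic functions, and on the theory that converts these bounds into small ball probabilities. This route also loses logarithms. The prior mass contributes the exponent $(1+d)/(2+d/\alpha)$ and the entropy a further $(1+d)/2$. These add up to $(1+d)\nu'$, which exceeds the stated $\nu'$. The same discrepancy appears between Theorems~2.1 and~3.1 of \citet{vdvvz}.

We start instead from the inequality
\[
\E_0\Pi(B\mid y)\le\int_B\Big(\frac{\rho(\theta)}{m(f_0)\,m(f_\theta)}\Big)^{1/2}\pd\Pi(\theta),
\]
where $\rho(\theta)$ is the Hellinger affinity between the density $f_\theta$ and the truth $f_0$, and $m(f)$ is a smoothed prior mass near $f$. It follows from two applications of H\"older's inequality. Since thresholding is Lipschitz, $m(f_\theta)$ is bounded below by a Gaussian integral, and then $\int m(f_\theta)^{-1/2}\pd\Pi$ is bounded above by a second one. Both have closed forms. The same determinant thus supplies the prior mass bound and replaces the entropy bound.

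Several ingredients have antecedents. Fractional posteriors can be analyzed through prior mass alone \citep{zhang,bpy}. For the ordinary posterior, \citet{zhang}, \citet{wlp} and \citet{xing} use sums of powers of prior masses over a cover of the model. Our integral plays the role of those sums without a cover of the function space; we have not seen the inequality in this form. The log-determinant is twice the information gain of Gaussian process regression \citep[see][]{flynn}. We bound it by the splitting into a low rank part and a trace used by \citet{vakili}; see \citet{janz} for general bounds through approximation. Our approximation of $\beta_0$ follows Lemma~4.3 of \citet{vdvvz}, with a larger frequency cutoff. A cutoff of this size, the complexity $a^d(\log n)^{1+d/2}$ at inverse bandwidth $a$, and the rate $(\log n/n)^{\alpha/(2\alpha+d)}$ appear in \citet{ckp}, for heat kernel priors with a bandwidth distribution tailored to that complexity. Excluding parameters by upper bounds on small ball probabilities is an idea used by \citet{castillo} and \citet{rs}.

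The contributions are a) an elementary proof of \eqref{eq:RL} with the stated exponent, b) a faster rate in a stronger norm, and c) an extension to designs with more voxels than subjects. Section~\ref{sec:model} recalls the model, Section~\ref{sec:theory} contains the basic inequality and the theorems, and Section~\ref{sec:disc} discusses their scope. The remaining proofs are in the Supplementary materials at the end of the article.

\section{Modeling framework}\label{sec:model}

As in Theorem~2 of \citet{roy}, there is a single group and the intercept is known, so we set it to zero. Subject $i=1,\dots,n$ has predictors $D_i(v_j)\in\R^q$ at locations $v_1,\dots,v_p\in[0,1]^d$, and
\[
y_i=(X\beta)_i+e_i,\qquad (X\beta)_i=p^{-1/2}\sum_{j=1}^pD_i(v_j)^T\beta(v_j).
\]
The errors are independent $\mathrm{Normal}(0,\sigma^2)$ variables, independent of the predictors. The data are denoted by $S_n$ and the true parameters by $\beta_0$ and $\sigma_0>0$.

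\subsection{The thresholding transformation}

Write $|\cdot|$ for the Euclidean norm. For $\lambda\ge0$, let $h_\lambda(x)=(1-\lambda/|x|)_+\,x$ on $\R^q$, with $h_\lambda(0)=0$. The prior sets $\beta(v)=h_\lambda(W(v))$ for a latent Gaussian process $W$. We need the Lipschitz property noted by \citet{roy}, and a converse away from zero.

\begin{Lem}[Lipschitz bounds]\label{lem:lip}
For $x,x',b\in\R^q$ with $b\neq0$,
\begin{align}
|h_\lambda(x)-h_{\lambda'}(x')|&\le|x-x'|+|\lambda-\lambda'|,\label{eq:lip}\\
\big|x-b-\lambda b/|b|\big|&\le(1+2\lambda/|b|)\,|h_\lambda(x)-b|.\label{eq:inv}
\end{align}
\end{Lem}

\section{Theoretical support}\label{sec:theory}

\noindent{\it Notations:} Throughout, $n$ is large and $\ell=\log n$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,q,\beta_0,\sigma_0$ and other fixed quantities, but not on $n$ or on the parameter value. The norm of $L^2([0,1]^d)$ is $\|\cdot\|$, and $\|u\|_n^2=p^{-1}\sum_j|u(v_j)|^2$, with inner product $\langle\cdot,\cdot\rangle_n$.

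\subsection{Design locations and predictors}

\begin{Assmp}[Design points]\label{as:design}
The cube $[0,1]^d$ is partitioned into $p\asymp n^d$ sets $\mathcal V_j$ of volume $1/p$, and $|v-v_j|\lesssim1/n$ for $v\in\mathcal V_j$.
\end{Assmp}

Let $\bar u$ be the step function equal to $u(v_j)$ on $\mathcal V_j$, so that $\|\bar u\|=\|u\|_n$. Stack the predictors of subject $i$ into $D_i\in\R^{qp}$ and put $J_n=n^{-1}\sum_iD_iD_i^T$.

\begin{Assmp}[Predictor process]\label{as:pred}
With probability tending to one, the eigenvalues of $J_n$ lie in a fixed compact subinterval of $(0,\infty)$. Equivalently, $|Xu|^2\asymp n\|u\|_n^2$ for all $u$.
\end{Assmp}

\citet[Sections 3.1 and S2]{roy} state their condition through a thresholded version of $J_n$. They combine it with the conditions of \citet{bl} to obtain $\|J_n-\mathbf K\|_{op}<c_{\min}/2$, where the population covariance $\mathbf K$ has its spectrum in $[c_{\min},c_{\max}]$. Their hypotheses thus imply Assumption~\ref{as:pred}.

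\subsection{Posterior mass of a set}

In this subsection, $f_\theta$ is any jointly measurable family of positive probability densities, $\Pi$ is any prior, and $y$ has a positive density $f_0$. Define
\[
\rho(\theta)=\int\sqrt{f_0f_\theta},\qquad
\tau(f,f')=\Big(\int\frac{f^3}{f'^2}\Big)^{-1/2}\in[0,1],\qquad
m(f)=\int\tau(f,f_\theta)\pd\Pi(\theta).
\]

\begin{Lem}[Posterior mass]\label{lem:key}
If $m(f_0)>0$, then for every measurable set $B$,
\[
\text{\rm(i)}\quad\E_0\Pi(B\mid y)\le\int_B\Big(\frac{\rho(\theta)}{m(f_0)\,m(f_\theta)}\Big)^{1/2}\pd\Pi(\theta),
\qquad
\text{\rm(ii)}\quad\E_0\Pi(B\mid y)\le\Big(\frac{\Pi(B)}{m(f_0)}\Big)^{2/3}.
\]
\end{Lem}

\begin{proof}
Let $f_\Pi=\int f_\theta\pd\Pi$. Fix $f$ and write $\tau_\theta=\tau(f,f_\theta)$. H\"older's inequality in $\theta$ gives $m(f)^3\le f_\Pi^2\int\tau_\theta^3f_\theta^{-2}\pd\Pi$ at every $y$. Multiply by $f^3/f_\Pi^2$ and integrate over $y$. The right side becomes $\int\tau_\theta\pd\Pi=m(f)$, so
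\begin{equation}\label{eq:cube}
\int f^3/f_\Pi^2\le m(f)^{-2}.
\end{equation}
Now $\E_0\Pi(B\mid y)=\int_B(\int f_0f_\theta/f_\Pi)\pd\Pi$, and H\"older's inequality in $y$ gives
\[
\int\frac{f_0f_\theta}{f_\Pi}\le\Big(\int\sqrt{f_0f_\theta}\Big)^{1/2}\Big(\int\frac{f_0^3}{f_\Pi^2}\Big)^{1/4}\Big(\int\frac{f_\theta^3}{f_\Pi^2}\Big)^{1/4}.
\]
With \eqref{eq:cube}, this proves (i). Likewise $\int f_0\,\Pi(B\mid y)\le(\int f_0^3/f_\Pi^2)^{1/3}(\int f_\Pi\,\Pi(B\mid y)^{3/2})^{2/3}$. The last integral is at most $\Pi(B)$, which proves (ii).
\end{proof}

Part (ii) is a form of the familiar remaining mass principle \citep[Chapter 8]{gvdv}.

\subsection{Posterior contraction}

\begin{Assmp}[Coefficient function]\label{as:smooth}
The coordinates of $\beta_0$ belong to the H\"older space $C^\alpha[0,1]^d$, where $\alpha>0$.
\end{Assmp}

\begin{Assmp}[Prior]\label{as:prior}
The pair $(a,W)$, the threshold $\lambda$ and $\sigma$ are independent.
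\begin{itemize}
\item[(1)] The variable $a^d$ has a fixed gamma distribution. Given $a$, the process $W$ is centered Gaussian with covariance $\kappa_a(v-v')\Sigma$, where $\kappa_a(x)=e^{-a^2|x|^2}$ and $\Sigma$ is fixed and positive definite.
\item[(2)] The law of $\lambda$, which may depend on $n$, is supported in a fixed interval $[0,R]$.
\item[(3)] $\Pi(|\log(\sigma/\sigma_0)|\le1/n)\ge n^{-C}$ and $\Pi(\sigma\notin[1/n,e^n])\le e^{-cn}$.
\end{itemize}
\end{Assmp}

Part (3) holds when $\sigma$ is known, and when it has a density bounded below on an interval $[b_1,b_2]\subset(0,\infty)$ that supports it and contains $\sigma_0$. It also holds for the gamma prior on $\sigma^{-2}$ used by \citet{roy}, with or without truncation to an interval around the truth.

\begin{Thm}[Contraction rate]\label{thm:main}
Let Assumptions \ref{as:design} to \ref{as:prior} hold, and put $\delta_n=(\log n/n)^{\alpha/(2\alpha+d)}$. Suppose that, for some constants $\gamma,C>0$ and all large $n$,
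\[
\delta_n\le\epsilon_n\le n^{-\gamma},\qquad\Pi(\lambda\le C\epsilon_n)\ge e^{-Cn\epsilon_n^2}.
\]
Then $\E_0\Pi(\|\beta-\beta_0\|>M\epsilon_n\mid S_n)\to0$ for a sufficiently large constant $M$.
\end{Thm}

\begin{Rem}
The rate \eqref{eq:RL} equals $\delta_n\sqrt{\log n}$, and $\int|\beta-\beta_0|\le\|\beta-\beta_0\|$. The condition on $\lambda$ holds both for thresholds $\lambda_n=O(\epsilon_n)$ and for $\lambda\sim\mathrm{Unif}(0,R)$. Hence Theorem~\ref{thm:main} contains Theorem~2 of \citet{roy} under either treatment of the threshold. For the uniform prior, and for $\lambda_n=O(\delta_n)$, one may take $\epsilon_n=\delta_n$.
\end{Rem}

\subsection{Result for more voxels than subjects}

Since $J_n$ has rank at most $n$, Assumption~\ref{as:pred} requires $qp\le n$. Together with $p\asymp n^d$ this forces $d=1$, both here and in \citet{roy}. Our proof uses the lower bound on $|Xu|$ for only one $u$ at a time, so the restriction is easily removed.

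\begin{Thm}[Random predictors]\label{thm:random}
Theorem~\ref{thm:main} remains true if Assumption~\ref{as:pred} is replaced by the following condition: the $D_i$ are independent, and $\E(x^TD_i)^2\ge c|x|^2$ and $\E(x^TD_i)^4\le C|x|^4$ for all $x\in\R^{qp}$.
\end{Thm}

In every dimension $d$, this covers centered Gaussian predictors whose covariance has its spectrum in $[c_{\min},c_{\max}]$.

\section{Discussion}\label{sec:disc}

Apart from the last paragraph of its proof, Theorem~\ref{thm:main} uses only that $h_\lambda$ is Lipschitz, fixes the origin, and is the identity at $\lambda=0$. That much gives the rate up to a power of $\log n$. The bound \eqref{eq:inv} and Lemma~\ref{lem:gp}(d) below serve only to remove this power. They are applied on a cube where $\beta_0$ stays away from zero, so $M$ depends on $\beta_0$. Like the original theorem, ours concerns a fixed truth. We do not prove a matching lower bound, and we do not address the variable selection and multi-group statements of \citet{roy}.

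\section*{Supplementary materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Additional results on the latent process}

Write $\Pi_a$ and $\E_a$ for the law of $W$ given $a$ and its expectation. Let $\Gamma_a$ be the covariance operator of $(W(v_j))_j$ for $\langle\cdot,\cdot\rangle_n$. Its matrix is $p^{-1}(\kappa_a(v_i-v_j))_{i,j}\otimes\Sigma$. Put $t=n^{d+5}$ and
\[
\Lambda_a=\log\det(I+t\Gamma_a),\qquad
Q_a(w)=\langle w,(\Gamma_a+t^{-1}I)^{-1}w\rangle_n,\qquad
L(a)=(a\sqrt\ell+\ell)^d\,\ell .
\]
Diagonalizing $\Gamma_a$ gives the two Gaussian integrals announced in the introduction:
\begin{equation}\label{eq:gauss}
\E_a\,e^{-t\|W-w\|_n^2/2}=e^{-\Lambda_a/2-Q_a(w)/2},\qquad
\E_a\,e^{Q_a(W)/2}=e^{\Lambda_a/2}.
\end{equation}

\begin{SLem}[Kernel estimates]\label{lem:gp}
Let Assumptions \ref{as:design} and \ref{as:smooth} hold.
\begin{itemize}
\item[(a)] For $a>0$, $\Lambda_a\lesssim L(a)$.
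\item[(b)] For $a\ge2$, there is a function $g$ with $\sup|g-\beta_0|\lesssim(a\sqrt{\log a})^{-\alpha}$ and $Q_a(g)\lesssim a^d$.
\item[(c)] For $a\le n$, $\E_a\exp(cn\|W-\bar W\|^2)\le e^a$.
\item[(d)] Fix a cube $U\subset[0,1]^d$ and $\zeta>0$. Uniformly in $a\ge1$ and $g\in L^2(U)$,
\[
\Pi_a\big(\|W-g\|_{L^2(U)}\le n^{-\zeta}\big)\le\exp(-ca^d\ell^{1+d/2}).
\]
\end{itemize}
\end{SLem}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
The point $P(x)=x-h_\lambda(x)$ is the projection of $x$ onto the ball of radius $\lambda$, so $h_\lambda(x)^T(P(x)-P(x'))\ge0$. Adding the same inequality with $x$ and $x'$ exchanged shows that $h_\lambda(x)-h_\lambda(x')$ and $P(x)-P(x')$ have a nonnegative inner product. Their sum is $x-x'$, so $|h_\lambda(x)-h_\lambda(x')|\le|x-x'|$. Changing $\lambda$ changes only the length $(|x|-\lambda)_+$, and \eqref{eq:lip} follows.

For \eqref{eq:inv}, let $z=h_\lambda(x)$ and write $x=z+\lambda u$ with $|u|\le1$ and $z=|z|u$. Then $\big||b|u-b\big|\le\big||b|-|z|\big|+|z-b|\le2|z-b|$. Insert this in $x-b-\lambda b/|b|=(z-b)+\lambda(u-b/|b|)$.
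\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gp}]
In an eigenbasis of $\Sigma$, the coordinates of $W$ are independent scalar processes with covariances proportional to $\kappa_a$. Thus $q$ and $\Sigma$ affect only constants, and we take $q=1$ and $\Sigma=1$. Let $e_\omega(v)=e^{i\omega^Tv}$ and $\hat g(\omega)=\int g\,e_{-\omega}$. We have
\[
\kappa_a=\int e_\omega\,s_a(\omega)\pd\omega,\qquad s_a(\omega)=(4\pi a^2)^{-d/2}e^{-|\omega|^2/(4a^2)},
\]
and hence $\langle u,\Gamma_au\rangle_n=\int|\langle u,e_\omega\rangle_n|^2s_a(\omega)\pd\omega$.

(a) Let $N=\lceil K(a\sqrt\ell+\ell)\rceil$, and let $P$ be the $\langle\cdot,\cdot\rangle_n$-orthogonal projection onto the polynomials of degree less than $N$. Its rank is at most $N^d$. If $\sqrt d\,|\omega|\le N/e^2$, the Taylor polynomial of $e_\omega$ has error at most $(N/e^2)^N/N!\le e^{-N}$ on the cube. For a large constant $K$, therefore,
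\[
\tr((I-P)\Gamma_a)=\int\|(I-P)e_\omega\|_n^2\,s_a(\omega)\pd\omega\le e^{-2N}+Ce^{-cN^2/a^2}\le1/t .
\]
Bound the determinant by the product of its diagonal entries, in an orthonormal basis adapted to $P$. As $\tr\Gamma_a=1$, this gives $\Lambda_a\le N^d\log(1+t)+1\lesssim L(a)$.

(b) By Whitney's theorem, $\beta_0$ extends to a compactly supported function in $C^\alpha(\R^d)$ \citep[Chapter VI]{stein}. Choose $\psi$ so that $\hat\psi$ is smooth, even, $[0,1]$-valued, supported in the unit ball, and equal to one near zero. Then $\psi$ has integral one and its higher moments vanish. Let $g_N=\beta_0*N^d\psi(N\cdot)$. The Taylor remainder of $\beta_0(v-z)$ about $v$ is $O(|z|^\alpha)$, and for each $z$ it vanishes outside a set of $v$ of bounded volume. So $g_N-\beta_0$ is $O(N^{-\alpha})$ both uniformly and in $L^2(\R^d)$. With $N=a$, Plancherel's identity gives $\int_{|\omega|>a}|\hat\beta_0|^2\lesssim a^{-2\alpha}$.

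Now take $g=g_N$ with $N=a\sqrt{8\alpha\log a}$. We have $1/s_a\lesssim a^d$ for $|\omega|\le a$ and $1/s_a\lesssim a^{d+2\alpha}$ for $|\omega|\le N$, so $\int|\hat g|^2/s_a\lesssim a^d$. For $u=(\Gamma_a+t^{-1}I)^{-1}g$, Fourier inversion and the Cauchy--Schwarz inequality give
\[
Q_a(g)^2=\langle u,g\rangle_n^2\lesssim a^d\langle u,\Gamma_au\rangle_n\le a^dQ_a(g).
\]

(c) The covariance $\Delta(v,v')$ of $W-\bar W$ is a mixed second difference of $\kappa_a$ at $v-v'$, with steps $O(1/n)$. The Hessian of $\kappa_a$ at $x$ is $O(a^2e^{-a^2|x|^2/2})$. Since $a\le n$, it follows that $|\Delta(v,v')|\lesssim(a/n)^2e^{-a^2|v-v'|^2/4}$. The eigenvalues $\xi_i$ of $\Delta$ on $L^2$ thus satisfy
\[
\sum_i\xi_i\lesssim\frac{a^2}{n^2}\le\frac an,\qquad
\max_i\xi_i\le\sup_v\int|\Delta(v,v')|\pd v'\lesssim\frac a{n^2}\le\frac1n,
\]
where the integral is bounded using the decay in one coordinate only. For small $c$, the expectation in (c) equals $\prod_i(1-2cn\xi_i)^{-1/2}\le\exp(2cn\sum_i\xi_i)\le e^a$.

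(d) Let $N=\lfloor\eta a\sqrt\ell\rfloor$ for a small constant $\eta$, and $k=N^d$. Let $\phi_1,\dots,\phi_k$ be the orthonormal products of the first $N$ sine functions in each coordinate of $U$. They vanish on the boundary of $U$, and we extend them by zero. For a unit vector $\phi$ in their span, $(2\pi)^{-d}|\hat\phi|^2$ is a probability density with second moment $\int|\nabla\phi|^2\lesssim N^2$. By Jensen's inequality,
\[
\mathrm{Var}\int\phi W=\int|\hat\phi|^2s_a\ge ca^{-d}e^{-CN^2/a^2}\ge n^{-\zeta}/k
\]
when $C\eta^2\le\zeta$ and $n$ is large. So the Gaussian vector $(\int\phi_jW)_{j\le k}$ has density at most $(kn^\zeta/2\pi)^{k/2}$. By Bessel's inequality, the event in (d) confines it to a ball of radius $n^{-\zeta}$, whose volume is at most $(2\pi e\,n^{-2\zeta}/k)^{k/2}$. The probability is therefore at most $(en^{-\zeta})^{k/2}\le\exp(-ca^d\ell^{1+d/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
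Condition on predictors that satisfy the bounds of Assumption~\ref{as:pred}. All estimates are uniform over such predictors. Call a sequence of sets \emph{negligible} if its expected posterior mass tends to zero. For $\theta=(a,\lambda,\sigma,W)$, let $f_\theta$ be the $\mathrm{Normal}(X\beta,\sigma^2I)$ density, and let $f_0$ be the true density.

Completing the square gives
\begin{equation}\label{eq:rho}
\rho(\theta)=\Big(\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}\Big)^{n/2}\exp\Big(-\frac{|X(\beta-\beta_0)|^2}{4(\sigma^2+\sigma_0^2)}\Big)\le e^{-cn}+e^{-c|X(\beta-\beta_0)|^2},
\end{equation}
where we use the first factor if $\sigma\ge2\sigma_0$ and the second otherwise. Similarly, let $f$ and $f'$ be the $\mathrm{Normal}(\mu,\sigma^2I)$ and $\mathrm{Normal}(\mu',\sigma'^2I)$ densities, with $|\log(\sigma'/\sigma)|\le1/n$. Then $\tilde\sigma^2=3\sigma'^2-2\sigma^2$ equals $\sigma^2(1+O(1/n))$, and
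\begin{equation}\label{eq:tau}
\tau(f,f')=\Big(\frac{\tilde\sigma\sigma^2}{\sigma'^3}\Big)^{n/2}\exp\Big(-\frac{3|\mu-\mu'|^2}{2\tilde\sigma^2}\Big)\gtrsim e^{-2|\mu-\mu'|^2/\sigma^2}.
\end{equation}

If $\beta_0\not\equiv0$, set $r=\epsilon_n$ and $a_*=\delta_n^{-1/\alpha}\ell^{-1/2}$, so that $L(2a_*)\asymp n\delta_n^2$. If $\beta_0\equiv0$, set $r=(\ell^{d+1}/n)^{1/2}$ and $a_*=1$. In both cases $T=nr^2$ satisfies $\ell\le L(2a_*)\lesssim T$ and $T\ell^{d+1}=o(n)$.

\medskip\noindent{\it Step 1: prior mass.}
The event $a\in[a_*,2a_*]$ has prior probability at least $e^{-Ca_*^d}\ge e^{-CT}$. For such $a$, take $g$ from Lemma~\ref{lem:gp}(b), or $g=0$ if $\beta_0\equiv0$. Then $\sup|g-\beta_0|\lesssim r$ and, with Lemma~\ref{lem:gp}(a), $\Lambda_a+Q_a(g)\lesssim T$. By \eqref{eq:gauss},
\[
\Pi_a(\|W-g\|_n\le r)\ge\E_a\,e^{-t\|W-g\|_n^2/2}-e^{-tr^2/2}\ge e^{-CT}-e^{-nT}.
\]
By \eqref{eq:lip}, $\|\beta-\beta_0\|_n\le\lambda+\|W-\beta_0\|_n$, and the term $\lambda$ can be omitted if $\beta_0\equiv0$. The conditions on $\lambda$ and $\sigma$ now give $\Pi(G)\ge e^{-CT}$ for
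\[
G=\{\|\beta-\beta_0\|_n\le Cr,\ |\log(\sigma/\sigma_0)|\le1/n\}.
\]
On $G$ we have $\tau(f_0,f_\theta)\ge e^{-CT}$ by \eqref{eq:tau}. So, for a constant $C_0$,
\begin{equation}\label{eq:m0}
m(f_0)\ge e^{-C_0T}.
\end{equation}
By Lemma~\ref{lem:key}(ii), sets of prior probability $O(e^{-2C_0T})$ are negligible.

\medskip\noindent{\it Step 2: passing from the grid to the integral.}
Let
\[
\Theta=\{1/n\le\sigma\le e^n,\ a^d\le KT,\ \|W-\bar W\|\le Kr\}.
\]
Note that $a^d\le KT$ implies $a\le KT\le n$. Assumption~\ref{as:prior}, Lemma~\ref{lem:gp}(c) and Markov's inequality give $\Pi(\Theta^c)\lesssim e^{-cn}+e^{-cKT}+e^{KT-cK^2T}$. Fix $K$ so large that $\Theta^c$ is negligible. We have $\|\beta-\bar\beta\|\le\|W-\bar W\|$ by \eqref{eq:lip}. Also $\|\beta_0-\bar\beta_0\|\lesssim n^{-\min(\alpha,1)}\le\delta_n$, and this norm is zero if $\beta_0\equiv0$. Hence
\begin{equation}\label{eq:grid}
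\|\beta-\beta_0\|\le\|\beta-\beta_0\|_n+Cr\qquad\text{on }\Theta.
\end{equation}

\medskip\noindent{\it Step 3: a bound on $a$ gives a rate.}
Let $A=A_n$ satisfy $T\lesssim L(A)=o(n)$. We claim that
\[
B=\Theta\cap\{a\le A,\ n\|\beta-\beta_0\|^2>ML(A)\}
\]
is negligible for a large constant $M$. The other constants in this step do not depend on $M$.

Cut the range $(0,A]\times[0,R]\times[-\ell,n]$ of $(a,\lambda,\log\sigma)$ into $n^{O(1)}$ boxes with sides at most $t^{-2}$. Suppose that $\theta$ and $\theta'$ have their hyperparameters in the same box. Use \eqref{eq:lip}, \eqref{eq:tau}, $\sigma\ge1/n$ and the crude bound
\begin{equation}\label{eq:crude}
|Xu|^2\le n^{d+2}\|u\|_n^2\qquad\text{for all }u
\end{equation}
to get $\tau(f_\theta,f_{\theta'})\gtrsim e^{-t\|W-W'\|_n^2/2}$. Moreover $\|\Gamma_a-\Gamma_{a'}\|_{op}\lesssim|a-a'|\le t^{-2}$, because $|\partial_a\kappa_a(x)|\le|x|$. Thus $\Gamma_{a'}+t^{-1}I\succeq\frac12(\Gamma_a+t^{-1}I)$, and so $Q_{a'}\le2Q_a$.

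If the box has prior probability $\pi>0$, integrate over $\theta'$ in it. The first identity in \eqref{eq:gauss} and Lemma~\ref{lem:gp}(a) give
\begin{equation}\label{eq:m}
m(f_\theta)\ge\pi\,e^{-CL(A)-Q_a(W)}.
\end{equation}
By the second identity, the integral of $m(f_\theta)^{-1/2}$ over $\theta$ in the box is at most $\pi^{1/2}e^{CL(A)}$. Summing over the boxes and using $L(A)\ge\ell$, we get $\int_Bm(f_\theta)^{-1/2}\pd\Pi\le e^{CL(A)}$.

For large $M$, \eqref{eq:grid} shows that $n\|\beta-\beta_0\|_n^2\ge ML(A)/4$ on $B$. So $\rho^{1/2}\lesssim e^{-cML(A)}$ there, by \eqref{eq:rho} and Assumption~\ref{as:pred}. Lemma~\ref{lem:key}(i) and \eqref{eq:m0} give $\E_0\Pi(B\mid y)\lesssim e^{(C-cM)L(A)}$, which proves the claim.

\medskip\noindent{\it Step 4: two applications of Step 3.}
First take $A^d=KT$, so that $T\lesssim L(A)\lesssim T\ell^{d+1}$. Outside a negligible set,
\begin{equation}\label{eq:first}
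\|\beta-\beta_0\|\le Cr\,\ell^{(d+1)/2}.
\end{equation}
If $\beta_0\equiv0$, the right side is $C\ell^{d+1}/\sqrt n=o(\delta_n)$, and the proof is complete.

Otherwise, choose a cube $U$ on which $|\beta_0|$ is bounded away from zero, and let $g_\lambda=\beta_0+\lambda\beta_0/|\beta_0|$ on $U$. By \eqref{eq:inv} and $\lambda\le R$, the bound \eqref{eq:first} implies $\|W-g_\lambda\|_{L^2(U)}\le n^{-\gamma/2}$. Now take $A^d=K'T\ell^{-1-d/2}$, which grows at least like a power of $n$. Lemma~\ref{lem:gp}(d), applied conditionally on $(a,\lambda)$, shows that the set where $a>A$ and \eqref{eq:first} holds has prior probability at most $e^{-cK'T}$. It is negligible for a large constant $K'$, and hence so is $\{a>A\}$. For this $A$ we have $L(A)\asymp T=n\epsilon_n^2$, and Step~3 gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Assumption~\ref{as:pred} was used three times: for \eqref{eq:m0}, for \eqref{eq:crude}, and for the bound on $\rho^{1/2}$ in Step~3.

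For \eqref{eq:m0}, let $Z_i=\int(X(\beta-\beta_0))_i^2\pd\Pi(\theta\mid G)$. These variables are independent and $\E Z_i^2\lesssim r^4$. By Chebyshev's inequality, $\sum_iZ_i\le CT$ with probability $1-O(1/n)$. On that event, \eqref{eq:tau} and Jensen's inequality give $m(f_0)\gtrsim\Pi(G)\exp(-2\sum_iZ_i/\sigma_0^2)\ge e^{-CT}$.

Next, $|Xu|^2\le n\tr(J_n)\|u\|_n^2$ and $\E\tr J_n\lesssim n^d$. By Markov's inequality, \eqref{eq:crude} holds with probability $1-O(1/n)$.

Restrict to the intersection of these two events. Neither the set $B$ nor the lower bounds \eqref{eq:m0} and \eqref{eq:m} depend on the predictors. By Fubini's theorem, it suffices to bound $\E\rho(\theta)^{1/2}$ for each $\theta\in B$. If $\|u\|_n=1$, then
\[
\E e^{-s(Xu)_i^2}\le1-cs+Cs^2/2\le e^{-cs/2}\qquad\text{for }0\le s\le c/C,
\]
and the left side decreases in $s$. Independence and \eqref{eq:rho} therefore give
\[
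\E\rho(\theta)^{1/2}\lesssim\exp\big(-cn\min\{1,\|\beta-\beta_0\|_n^2\}\big)\le e^{-cML(A)}\qquad\text{on }B.
\]
The rest of the proof is unchanged.
\end{proof}

\end{document}
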